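# A short convergence proof for 3-block ADMM with a sub-strongly monotone leading block and a small penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Wang and Deng showed that the direct extension of the alternating direction method of multipliers (ADMM) to three blocks converges under three conditions: the constraint matrices have full column rank, the block $x_3$ updated right after the multiplier is sub-strongly monotone with modulus $\mu_3$, and the penalty parameter satisfies $\beta<2\rho\mu_3/(5\|A_3\|^2)$ for a suitable $\rho\in(0,1)$. We derive this theorem from one identity, which is the energy identity of the 2-block method with one square completed. The proof covers the larger range $0<\beta<2\mu_3/\|A_3\|^2$. The same identity gives their linear rate under their additional conditions on the second block.

**Keywords:** alternating direction method of multipliers; separable convex optimization; sub-strong monotonicity; global convergence; linear convergence rate

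## 1 Introduction

The convergence of ADMM for two blocks has a short classical proof, whereas the analyses of its direct extension to three blocks usually involve long chains of estimates with auxiliary parameters. This paper shows that the convergence theorem of Sun, Wang and Deng [1] needs no such estimates.

The problem is

$$\min\ \theta_1(x_1)+\theta_2(x_2)+\theta_3(x_3)\quad\text{s.t.}\quad A_1x_1+A_2x_2+A_3x_3=b, \tag{1}$$

with closed proper convex functions $\theta_i:\mathbb R^{n_i}\to(-\infty,+\infty]$, matrices $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. For a penalty parameter $\beta>0$, its augmented Lagrangian is

$$\mathcal L_\beta(x_1,x_2,x_3,\lambda):=\sum_{i=1}^3\theta_i(x_i)-\Big\langle\lambda,\sum_{i=1}^3A_ix_i-b\Big\rangle+\frac\beta2\Big\|\sum_{i=1}^3A_ix_i-b\Big\|^2 .$$

ADMM minimizes $\mathcal L_\beta$ over each block in turn and then updates $\lambda$. For two blocks it goes back to Gabay and Mercier [2] and Glowinski and Marrocco [3]; see [4] for a survey. For three blocks it can diverge, as Chen *et al.* [5] showed, and Xu and Wang [6] recently gave a counterexample in which the last matrix is the identity.

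One remedy is to change the iteration, for instance by adding a correction step [7]. Davis and Yin [8] remove the penalty term from the first subproblem. If that block has matrix $A$ and is $\mu$-strongly convex, their method converges for $\beta<2\mu/\|A\|^2$.

The other remedy is to keep the iteration and restrict the data and $\beta$. Convergence was obtained with three strongly convex functions in [9], with two in [10], and with one by Cai *et al.* [11], Li *et al.* [12] and Tao and Yuan [13]. Sun *et al.* [1] weakened strong convexity to *sub-strong monotonicity*, an inequality imposed at a single Karush-Kuhn-Tucker (KKT) point (Assumption 3.1 below). They studied the scheme

$$x_1^{k+1}=\arg\min_{x_1}\mathcal L_\beta(x_1,x_2^k,x_3^k,\lambda^k), \tag{2a}$$

$$x_2^{k+1}=\arg\min_{x_2}\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,\lambda^k), \tag{2b}$$

$$\lambda^{k+1}=\lambda^k-\beta(A_1x_1^{k+1}+A_2x_2^{k+1}+A_3x_3^k-b), \tag{2c}$$

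$$x_3^{k+1}=\arg\min_{x_3}\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,\lambda^{k+1}). \tag{2d}$$

This is the direct extension in the cyclic order $x_3,x_1,x_2,\lambda$, so $x_3$ is the leading block. Their main result [1, Theorem 3.1] states that (2) converges to a KKT point if the $A_i$ have full column rank, Assumption 3.1 holds, and $\beta<2\rho\mu_3/(5\|A_3\|^2)$ with a suitable $\rho\in(0,1)$. We know of no other proof of this result. The analyses in [12, 13] put the strongly convex block in a different position. They also apply strong monotonicity to pairs of successive iterates, which Assumption 3.1 does not permit.

The proof in [1] aims at an energy that decreases by a positive definite form in the whole increment of $(x_2,x_3,\lambda)$. For this it uses four block matrices, a Schur complement lemma, the parameter $\rho$ and two applications of Young's inequality. Our observation is that such a decrease is unnecessary. In the variable $\lambda-\beta A_3x_3$, the 2-block computation goes through with one extra cross term. That term completes a square when the squared error of $A_3x_3$ is added to the energy. The result is an exact identity (Lemma 3.1), and it replaces all the devices just listed. It gives the theorem for every $\beta<2\mu_3/\|A_3\|^2$. This range is more than five times as long as that of [1], and matches the range in [8] for the modified method.

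Several ingredients are not ours. The four monotonicity inequalities we use are those of [1], which follow the pattern of the 2-block proof [4, Appendix A]. The variable $\lambda-\beta A_3x_3$ is implicit in the matrix $G$ of [1], and up to scaling our energy differs from theirs only in the weight of one term. Our passage from a subsequence to the whole sequence is the standard quasi-Fejér argument [14], which we write out.

Section 2 records the optimality conditions. Section 3 proves global convergence and then the linear rate. Section 4 returns to the example of [1].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, so that $\|A^TA\|=\|A\|^2$. We put $w:=(x_1,x_2,x_3,\lambda)$ and $v:=(x_2,x_3,\lambda)$. As in [1], *the matrices $A_1,A_2,A_3$ have full column rank throughout*. Each subproblem in (2) is then strongly convex and has a unique solution.

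We use three textbook facts about a closed proper convex function $\theta$ [15, Sections 23 and 24]:

- $\partial\theta$ is monotone: $\langle y-y',x-x'\rangle\ge0$ whenever $y\in\partial\theta(x)$ and $y'\in\partial\theta(x')$.
- The graph of $\partial\theta$ is closed.
- If $q$ is convex and differentiable everywhere, then $x$ minimizes $\theta+q$ if and only if $-\nabla q(x)\in\partial\theta(x)$.

The set $\mathcal W^*$ of KKT points of (1) consists of all $w^*$ with

$$A_i^T\lambda^*\in\partial\theta_i(x_i^*)\quad(i=1,2,3),\qquad \sum_{i=1}^3A_ix_i^*=b. \tag{3}$$

For the iterates of (2) and $k\ge1$, define the residuals

$$r^k:=\sum_{i=1}^3A_ix_i^k-b,\qquad d^k:=A_2(x_2^k-x_2^{k-1}).$$

By (2c), the optimality conditions of the three subproblems read, for $k\ge1$,

$$A_1^T(\lambda^k+\beta d^k)\in\partial\theta_1(x_1^k),\qquad A_2^T\lambda^k\in\partial\theta_2(x_2^k),\qquad A_3^T(\lambda^k-\beta r^k)\in\partial\theta_3(x_3^k). \tag{4}$$

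## 3 Convergence

Given a reference point $w^*\in\mathcal W^*$, define the errors

$$e_i^k:=A_i(x_i^k-x_i^*),\qquad p^k:=(\lambda^k-\lambda^*)/\beta,\qquad s^k:=p^k-e_3^k,$$

and the energy

$$V_k:=\|s^k\|^2+\|e_2^k\|^2+\|e_3^k\|^2 .$$

For $k\ge1$ we have $r^k=e_1^k+e_2^k+e_3^k$, and (2c) becomes

$$p^k-p^{k-1}=-(e_1^k+e_2^k+e_3^{k-1}),\qquad\text{that is,}\qquad s^{k-1}=s^k+r^k. \tag{5}$$

Finally, put

$$m_1^k:=\langle e_1^k,p^k+d^k\rangle,\quad m_2^k:=\langle e_2^k,p^k\rangle,\quad m_3^k:=\langle e_3^k,p^k-r^k\rangle,\quad m_4^k:=\langle d^k,p^k-p^{k-1}\rangle .$$

Monotonicity applied to (4) and (3) gives $m_1^k,m_2^k,m_3^k\ge0$ for $k\ge1$. Applied to the middle inclusion of (4) at $k$ and $k-1$, it gives $m_4^k\ge0$ for $k\ge2$.

### 3.1 Global convergence

**Assumption 3.1** (Sub-strong monotonicity [1]) There are $\tilde w\in\mathcal W^*$ and $\mu_3>0$ such that

$$\langle y_3-A_3^T\tilde\lambda,\,x_3-\tilde x_3\rangle\ge\mu_3\|x_3-\tilde x_3\|^2\quad\text{for all }x_3\in\mathbb R^{n_3},\ y_3\in\partial\theta_3(x_3). \tag{6}$$

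The following identity does not depend on this assumption.

**Lemma 3.1** *For every $\beta>0$, every reference point $w^*\in\mathcal W^*$ and every $k\ge1$,*

$$V_{k-1}-V_k=\|r^k\|^2+\|d^k+e_3^{k-1}\|^2+2\sum_{i=1}^4m_i^k-\|e_3^k\|^2. \tag{7}$$

*Proof* Collecting terms and using (5), we get

$$\sum_{i=1}^4m_i^k=\langle r^k,p^k-e_3^k\rangle+\langle d^k,e_1^k+p^k-p^{k-1}\rangle=\langle r^k,s^k\rangle-\langle d^k,e_2^k\rangle-\langle d^k,e_3^{k-1}\rangle .$$

Since $s^{k-1}=s^k+r^k$ and $e_2^{k-1}=e_2^k-d^k$, we also have

$$V_{k-1}-V_k=2\langle r^k,s^k\rangle-2\langle d^k,e_2^k\rangle+\|r^k\|^2+\|d^k\|^2+\|e_3^{k-1}\|^2-\|e_3^k\|^2 .$$

Subtracting twice the first equation from the second gives (7). □

For $k\ge2$, the only term on the right of (7) that can be negative is $-\|e_3^k\|^2$. Assumption 3.1 controls exactly this term.

**Theorem 3.1** *Let $A_1,A_2,A_3$ have full column rank, let Assumption 3.1 hold, and let $0<\beta<2\mu_3/\|A_3\|^2$. Then, from any starting point, the sequence $\{w^k\}$ generated by (2) converges to a point of $\mathcal W^*$.*

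*Proof* Take $\tilde w$ as the reference point. By (4) and (6),

$$2m_3^k\ge\frac{2\mu_3}{\beta}\|x_3^k-\tilde x_3\|^2\ge(1+c)\|e_3^k\|^2\quad(k\ge1),\qquad c:=\frac{2\mu_3}{\beta\|A_3\|^2}-1>0. \tag{8}$$

Hence (7) gives

$$V_{k-1}-V_k\ge\|r^k\|^2+\|d^k+e_3^{k-1}\|^2+c\|e_3^k\|^2+2m_2^k\qquad(k\ge2). \tag{9}$$

So $\{V_k\}$ is bounded, and the nonnegative terms on the right are summable. In particular,

$$\sum_k\|e_3^k\|^2<\infty,\qquad r^k\to0,\qquad d^k\to0 .$$

Since $p^k=s^k+e_3^k$, $e_1^k=r^k-e_2^k-e_3^k$, and the $A_i$ are injective, there is a constant $M$ such that, for any reference point $w^*$,

$$\|w^k-w^*\|^2\le M\big(V_k+\|r^k\|^2\big). \tag{10}$$

Thus $\{w^k\}$ is bounded, and some subsequence converges to a point $\bar w$. Passing to the limit in (4) and in $r^k\to0$ shows that $\bar w\in\mathcal W^*$. Moreover, $\bar x_3=\tilde x_3$ because $e_3^k\to0$.

Now take $\bar w$ as the reference point, and call the corresponding energy $\bar V_k$. The vectors $e_3^k$ are unchanged, and (7) gives $\bar V_k\le\bar V_{k-1}+\|e_3^k\|^2$ for $k\ge2$. Therefore

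$$\limsup_{k\to\infty}\bar V_k\le\bar V_j+\sum_{i>j}\|e_3^i\|^2\qquad\text{for every }j\ge1 .$$

The right side tends to $0$ as $j\to\infty$ along the subsequence. Hence $\bar V_k\to0$, and $w^k\to\bar w$ by (10). □

**Remark 3.1** Inequality (6) was used only at the points $x_3^k$. The theorem therefore also holds under the local version [1, Assumption 3.2], which requires (6) only on a ball containing the iterates.

**Remark 3.2** If $\theta_3$ is the indicator function of $\{0\}$ and $x_3^0=0$, then (2) is the 2-block ADMM, and (6) holds at any KKT point with any $\mu_3$. So Theorem 3.1 contains the 2-block convergence theorem for matrices of full column rank. Deleting every $e_3$ above leaves the classical proof of that theorem. The third block adds only the shift from $p^k$ to $s^k$, the completed square in (7), the bound (8), and the summable tail in the last step.

### 3.2 Global linear convergence

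**Assumption 3.2** The matrix $A_2^T$ has full column rank, and there is $\mu_2>0$ such that, at the point $\tilde w$ of Assumption 3.1,

$$\langle y_2-A_2^T\tilde\lambda,\,x_2-\tilde x_2\rangle\ge\mu_2\|x_2-\tilde x_2\|^2\quad\text{for all }x_2\in\mathbb R^{n_2},\ y_2\in\partial\theta_2(x_2).$$

This is [1, Assumption 3.3], except that we need the inequality at only one KKT point.

**Theorem 3.2** *In addition to the hypotheses of Theorem 3.1, let Assumption 3.2 hold, and let $\theta_2$ be differentiable with an $L_2$-Lipschitz gradient. Then there are $C>0$ and $\sigma\in(0,1)$, independent of the starting point, such that for all $k\ge0$,*

$$\|v^k-\tilde v\|\le C\sigma^k\|v^0-\tilde v\|,\qquad \|v^k-v^{k+1}\|\le2C\sigma^k\|v^0-\tilde v\|. \tag{11}$$

*Proof* Take $\tilde w$ as the reference point. For $k\ge1$, (3), (4) and the hypotheses on $\theta_2$ give

$$\beta\|A_2^Tp^k\|\le L_2\|x_2^k-\tilde x_2\|,\qquad \mu_2\|x_2^k-\tilde x_2\|^2\le\beta m_2^k .$$

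As $A_2^T$ is injective, both $\|p^k\|^2$ and $\|e_2^k\|^2$ are at most a constant times $m_2^k$. So there is a constant $K>0$ with

$$V_k\le2\|p^k\|^2+\|e_2^k\|^2+3\|e_3^k\|^2\le K\big(c\|e_3^k\|^2+2m_2^k\big).$$

By (9), $V_k\le\sigma^2V_{k-1}$ for $k\ge2$, where $\sigma:=\sqrt{K/(K+1)}$.

It remains to bound the first step, at which $m_4^1$ may be negative. From $\|e_2^k\|^2\le V_k$ and $\|p^k\|^2\le2V_k$ we obtain

$$m_4^1=m_2^1-\langle e_2^1,p^0\rangle-\langle e_2^0,p^1\rangle+\langle e_2^0,p^0\rangle\ge-2\sqrt{2V_0V_1}-\sqrt2\,V_0 .$$

By (7) and (8), $V_1\le V_0-2m_4^1\le4V_0+6\sqrt{V_0V_1}$, which forces $\sqrt{V_1}\le7\sqrt{V_0}$. Thus $\sqrt{V_k}\le7\sigma^{k-1}\sqrt{V_0}$ for all $k\ge0$.

Since $A_2$ and $A_3$ are injective, $\sqrt{V_k}$ is a fixed norm evaluated at $v^k-\tilde v$. Equivalence of norms gives the first inequality in (11), and the triangle inequality gives the second. □

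After a change of $C$, (11) holds in any norm. In the $G_1$-norm of [1], its second inequality is the conclusion of [1, Theorem 3.2].

## 4 Example

Sun *et al.* [1, Section 4] modify the counterexample of [5] by taking $b=0$,

$$A_1=(1,1,1)^T,\qquad A_2=(1,1,2)^T,\qquad A_3=(1,2,2)^T,$$

and $\theta_1=\theta_2=0$. For given $\mu,R>0$, they let $\theta_3(x_3)=5\mu|x_3|$ on $[-R,R]$ and $\theta_3=+\infty$ elsewhere. None of these functions is strongly convex. Solving (3) gives

$$\mathcal W^*=\big\{(0,0,0,\lambda):\ \lambda=t(-1,1,0)^T,\ |t|\le5\mu\big\},$$

and $A_3^T\lambda=t$ at these points.

If $y_3\in\partial\theta_3(x_3)$, then $y_3x_3\ge5\mu|x_3|\ge(5\mu/R)x_3^2$. So (6) holds at $t=0$ with $\mu_3=5\mu/R$, as observed in [1]. Since $\|A_3\|^2=9$, Theorem 3.1 gives convergence for $\beta<10\mu/(9R)$, compared with $\beta<2\rho\mu/(9R)$ in [1]. We do not claim that our bound is optimal.

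**Remark 4.1** At the KKT point with $t=5\mu$, inequality (6) fails for every $\mu_3>0$, because its left side vanishes at $x_3=R/2$. This point is a fixed point of (2), so it can occur as a limit. Assumption 3.1 therefore cannot be transferred to the cluster point $\bar w$. The proof in [1] concludes by invoking its descent inequality (14), which is established only at $\tilde w$, so a further argument is needed there. The last paragraph of our proof of Theorem 3.1 supplies it, since Lemma 3.1 holds at every KKT point.
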